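# Gradient methods whose stepsizes converge to the optimal one

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a strictly convex quadratic, the stepsize given by a ratio of two norms converges to the optimal constant stepsize $2/(\lambda_1+\lambda_n)$. We ask how far the rule can be changed without changing its limit. We first multiply the ratio by an arbitrary constant $\omega>0$ and classify the asymptotic behavior. Unlike relaxed steepest descent, the method is never chaotic. If $|\omega-1|<(\kappa-1)/(\kappa+1)$, where $\kappa$ is the condition number, the stepsize still converges to the optimal one from almost every starting point, unless $\omega$ lies in an explicit window. Inside this window, the optimal stepsize and a faster two-cycle both attract sets of positive measure. We then replace the ratio by a general mean of the steepest descent and minimal gradient stepsizes. Among the means that decrease the gradient norm, we characterize those that converge to the optimal stepsize, and show that dimension two decides the question. Finally, for the unrelaxed ratio and $\kappa\ge150$, we prove that the stepsize and the associated short stepsize of Li and Huang approach their limits at the rate $O(1/k)$, with no assumption on eigenvalue gaps.

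## 1 Introduction

Consider the gradient method $x_{k+1}=x_k-\alpha_kg_k$, $g_k=\nabla f(x_k)$, applied to
$$f(x)=\tfrac12x^TAx-b^Tx .$$
Here $A$ is symmetric positive definite, with extreme eigenvalues $\lambda_1<\lambda_n$ and $\kappa=\lambda_n/\lambda_1$. The steepest descent (SD) and minimal gradient (MG) stepsizes are
$$\alpha_k^{SD}=\frac{g_k^Tg_k}{g_k^TAg_k},\qquad \alpha_k^{MG}=\frac{g_k^TAg_k}{g_k^TA^2g_k}.$$
Under either rule, the stepsizes asymptotically alternate between two values that depend on the starting point [1, 7, 14].

In 2006, Dai and Yang [4] found that the geometric mean of these stepsizes, $\|g_k\|/\|Ag_k\|$, behaves differently. It converges to
$$\alpha^*=\frac{2}{\lambda_1+\lambda_n},$$
the minimizer of $\|I-\alpha A\|$. This limit is exploited in [10, 16], and a recent adaptive rule with the same target is given in [15]. Li and Huang [11] extended the Dai–Yang theorem to the case $\omega=1$ of the family
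$$\alpha_k=\omega\,\frac{\|\psi(A)g_k\|}{\|\psi(A)Ag_k\|},\tag{1}$$
where $\psi$ is a positive function. Following an idea of [8], they also introduced the stepsize that maximizes the next ratio,
$$\tilde\alpha_k=\arg\max_{\alpha}\frac{\|\psi(A)(I-\alpha A)g_k\|}{\|\psi(A)A(I-\alpha A)g_k\|}.\tag{2}$$
They proved that it gives two dimensional quadratic termination and that, evaluated along (1) with $\omega=1$, it tends to $1/\lambda_n$.

Does the constant in front of the ratio matter? For the SD and MG methods it matters a great deal. A factor slightly below one can produce period doubling, chaos and much faster convergence [3, 5, 13]. Factors $\omega\ne1$ also occur in (1). Zou and Magoulès [16] use a shortened Dai–Yang step within a cyclic scheme. Mishkin et al. [12] derive $\omega=1/2$ from directional smoothness and refer to [4], which treats $\omega=1$, for the limit. To our knowledge, the asymptotic behavior of (1) has not been determined for $\omega\neq1$.

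We determine it for every $\omega>0$ (Theorems 1 and 2). Over most of the interval $(0,2)$, the iteration cancels the factor $\omega$, and both limits found in [11] survive. We then ask which other means of $\alpha_k^{SD}$ and $\alpha_k^{MG}$ converge to $\alpha^*$. We give a criterion that is necessary and sufficient for the means that decrease the gradient norm (Theorem 3), and we prove convergence for all weighted geometric means (Theorem 4). Lastly, we turn the limit theorems of [4, 11] into bounds that hold at every iteration (Theorem 5).

The closest earlier work is that of Haycroft et al. [9], who attach a criterion from optimal experimental design to a stepsize rule. They consider relaxed SD, the Dai–Yang rule and weighted geometric means, and they study the resulting rates numerically. The functions $\Phi$ and $\Lambda$ below are criteria of this kind. We claim no novelty for their form or for convergence when $\omega=1$. Our contribution is to prove their monotonicity in the stated generality and to derive its consequences.

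Section 2 contains two lemmas. Sections 3, 4 and 5 treat relaxation, means and rates, respectively. Examples are given in Section 6 and remaining questions in Section 7.

## 2 A monotone quantity and a bound for the short stepsize

After an orthogonal change of variables, and after merging components with equal eigenvalues, we may take
$$A=\mathrm{diag}\{\lambda_1,\dots,\lambda_n\},\qquad0<\lambda_1<\dots<\lambda_n,\qquad n\ge2.$$
All norms are Euclidean. Put
$$m=\frac{\lambda_n+\lambda_1}2,\qquad d=\frac{\lambda_n-\lambda_1}2,\qquad\rho=\frac dm=\frac{\kappa-1}{\kappa+1}.$$
The vectors $v_k=\psi(A)g_k$ satisfy $v_{k+1}=(I-\alpha_kA)v_k$. We write
$$u_k=\frac{v_k}{\|v_k\|},\quad r_k=\frac{\|v_{k+1}\|}{\|v_k\|},\quad\sigma_k=\frac1{\alpha_k},\quad\nu_k=u_k^TAu_k,\quad\gamma_k=\|Au_k\|,$$
so that
$$Au_k=\sigma_k(u_k-r_ku_{k+1}).\tag{3}$$
The weights $p_k^{(i)}=(u_k^{(i)})^2$ sum to one. We set $E_k[q(\lambda)]=\sum_ip_k^{(i)}q(\lambda_i)$ and
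$$e_k=E_k[(\lambda-\lambda_1)(\lambda_n-\lambda)]\ge0 .$$

Our first lemma gives a quantity that is monotone for every value of $\omega$. The proof compares iterates two steps apart by using the symmetry of $A$, a device familiar from work on Forsythe's conjecture [6, 7].

**Lemma 1.** *Let $\alpha_k$ be given by (1), and let $\Phi_k=\omega\gamma_k-\nu_k$. As long as the gradients are nonzero,*
$$\Phi_k=\frac{\sigma_k}2(r_k^2+\omega^2-1)=-r_k\,u_{k+1}^TAu_k,\tag{4}$$
$$\Phi_{k+1}-\Phi_k=\frac{\sigma_{k+1}}2\,\|r_{k+1}u_{k+2}-r_ku_k\|^2.\tag{5}$$

*Proof.* Let $c=u_k^Tu_{k+1}$. Since $\gamma_k=\omega\sigma_k$, equation (3) gives
$$\omega^2-1=r_k^2-2r_kc,\qquad\nu_k=\sigma_k(1-r_kc),\qquad u_{k+1}^TAu_k=\sigma_k(c-r_k).\tag{6}$$
These relations imply (4). By the symmetry of $A$ and (3) at index $k+1$,
$$\Phi_k=-r_k\,u_k^TAu_{k+1}=\sigma_{k+1}\left(r_kr_{k+1}u_k^Tu_{k+2}-r_kc\right).$$
On the other hand, (4) and (6) give
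$$\Phi_{k+1}=\frac{\sigma_{k+1}}2\left(r_{k+1}^2+r_k^2-2r_kc\right).$$
Subtraction yields (5). ∎

The second lemma controls $\tilde\alpha_k$, regardless of how $u_k$ was generated.

**Lemma 2.** *If $u_k$ is not an eigenvector, then $\nu_k<1/\tilde\alpha_k\le\lambda_n$ and*
$$\lambda_n-\frac1{\tilde\alpha_k}\le\frac{2m\,e_k}{\gamma_k^2-\lambda_1^2}.\tag{7}$$

*Proof.* We drop the index $k$. Let $\zeta\in[\lambda_1,\gamma]$ be the minimum of $\|Aw\|/\|w\|$ on $\mathrm{span}\{u,Au\}$. The Cauchy–Schwarz inequality gives $\|A^2u\|>\gamma^2$, so $Au$ is not a minimizer. Hence the minimum is attained at $(I-\tilde\alpha A)u$, and stationarity gives
$$E[(\lambda^2-\zeta^2)(1-\tilde\alpha\lambda)q(\lambda)]=0\quad\text{for every affine }q.\tag{8}$$
Since $E[(\lambda^2-\zeta^2)(\lambda-\nu)]=E[(\lambda+\nu)(\lambda-\nu)^2]>0$, we have
$$E[(\lambda^2-\zeta^2)\lambda]>\nu E[\lambda^2-\zeta^2]\ge0 .$$
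Thus $q=\lambda$ in (8) excludes $\tilde\alpha=0$, and $q=1$ gives $0<\tilde\alpha<1/\nu$.

Put $\eta=1/\tilde\alpha$. The choice $q=\lambda-\zeta$ gives
$$\eta=\frac{E[\lambda(\lambda-\zeta)^2(\lambda+\zeta)]}{E[(\lambda-\zeta)^2(\lambda+\zeta)]}\le\lambda_n.\tag{9}$$
Using $q=1$ again, we get $E[(\lambda^2-\lambda_1^2)(\lambda-\eta)]=(\zeta^2-\lambda_1^2)(\nu-\eta)\le0$. Therefore
$$(\lambda_n-\eta)(\gamma^2-\lambda_1^2)\le E[(\lambda^2-\lambda_1^2)(\lambda_n-\lambda)]\le2me .\qquad∎$$

## 3 The relaxed family

Let $\delta=\max_i(\lambda_i-\lambda_1)(\lambda_n-\lambda_i)$, and define
$$\omega_c=\frac{\sqrt{\lambda_1\lambda_n}}m=\sqrt{1-\rho^2},\qquad\omega_g=\sqrt{\frac{2\lambda_1\lambda_n}{2\lambda_1\lambda_n+\delta}} .$$
Since $0\le\delta\le d^2=m^2-\lambda_1\lambda_n$, we have $1-\rho<\omega_c<\omega_g\le1$.

**Theorem 1 (Asymptotic behavior).** *Fix $\omega>0$ and let $\alpha_k$ be given by (1). For almost every $x_0$, the sequences $\{u_{2k}\}$ and $\{u_{2k+1}\}$ converge, and the following statements hold.*

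*(i) If $\omega\le1-\rho$, then $\alpha_k\to\omega/\lambda_1$. If $\omega\ge1+\rho$, then $\alpha_k\to\omega/\lambda_n$. In both cases $r_k\to|1-\omega|$.*

*(ii) If $|\omega-1|<\rho$, then $p_k^{(i)}\to0$ for $1<i<n$, $\tilde\alpha_k\to1/\lambda_n$, and one of two alternatives occurs:*

- *(a) $\alpha_k\to\alpha^*$ and $r_k\to\rho$.*
- *(b) $r_k\to\sqrt{1-\omega^2}$, and $\sigma_{2k}$ and $\sigma_{2k+1}$ converge to the two distinct roots of $t^2-2mt+\lambda_1\lambda_n/\omega^2$.*

*Alternative (b) is possible only if $\omega<1$ and $\omega_c<\omega\le\omega_g$.*

*Proof.* For $\omega=1$, the assertion is Theorems 2 and 3 and Corollary 1 of [11], with alternative (a). Let $\omega\ne1$. Then $r_k\ge|1-\omega|$, so $v_k\mapsto v_{k+1}$ is a real analytic map of the connected set $\mathbb R^n\setminus\{0\}$ into itself.

Each $\sigma_k$ is therefore analytic in $v_0$. It is nonconstant, because it equals $\lambda_i/\omega$ on the $i$th coordinate axis. Hence the sets $\{\sigma_k=\lambda_i\}$ have measure zero. For almost every $x_0$, no component of any $u_k$ vanishes. Fix such an $x_0$.

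The sequence $\Phi_k$ is bounded and $\sigma_k\ge\lambda_1/\omega$. So (5) implies $r_{k+1}u_{k+2}-r_ku_k\to0$. Taking norms gives $r_{k+1}-r_k\to0$, and then $u_{k+2}-u_k\to0$.

Let $u$ be a limit point of $\{u_{2k}\}$, and let $\sigma,\sigma'$ be the first two inverse stepsizes of the method started at $u$. By continuity, both steps have the same norm ratio $r$ and leave $\Phi$ unchanged. Moreover,
$$P(A)u=r^2u,\qquad P(t)=(1-t/\sigma)(1-t/\sigma').$$
Thus $u$ has one or two nonzero components. If it has two, with indices $i<j$, then
$$P(t)-r^2=\frac{(t-\lambda_i)(t-\lambda_j)}{\sigma\sigma'},\qquad\sigma+\sigma'=\lambda_i+\lambda_j,\qquad(1-r^2)\sigma\sigma'=\lambda_i\lambda_j.\tag{10}$$
Since $\Phi$ is unchanged, (4) gives
$$\sigma=\sigma'\quad\text{or}\quad r^2=1-\omega^2.\tag{11}$$
Equations (10) and (11) leave finitely many possibilities for $\sigma$. Given $i,j$ and $\sigma$, the relation $\|Au\|=\omega\sigma$ determines $u$ up to signs. So $\{u_{2k}\}$ has finitely many limit points. Its increments tend to zero, so it converges to one of them, again called $u$. By continuity, $\{u_{2k+1}\}$ also converges.

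For each $l$, the nonzero bounded sequence $u_{2k}^{(l)}$ has successive ratios tending to $P(\lambda_l)/r^2$. Consequently,
$$|P(\lambda_l)|\le r^2,\qquad l=1,\dots,n.\tag{12}$$

Suppose that $u$ has a single nonzero component, with index $i$. Then $\sigma=\sigma'=\lambda_i/\omega$ and $r=|1-\omega|$. By (12), $\lambda_i$ is an eigenvalue farthest from $\sigma$. Either $i=1$ and $\sigma\ge m$, which means $\omega\le1-\rho$, or $i=n$ and $\sigma\le m$, which means $\omega\ge1+\rho$.

Suppose instead that $u$ has two nonzero components. By (10) and (12), $(i,j)=(1,n)$. There are two cases.

- If $\sigma=\sigma'$, then $\sigma=m$ and $r=\rho$, which is (a). Also $\omega m=\|Au\|\in(\lambda_1,\lambda_n)$, so $|\omega-1|<\rho$.
- If $\sigma\ne\sigma'$, then $r^2=1-\omega^2$ and $\sigma\sigma'=\lambda_1\lambda_n/\omega^2$, which is (b). Here $\omega<1$, and $\sigma\sigma'<m^2$ gives $\omega>\omega_c$. In particular, $|\omega-1|<\rho$. The inequalities $P(\lambda_l)\ge-r^2$ amount to $\omega^2\delta\le2\lambda_1\lambda_n(1-\omega^2)$, that is, $\omega\le\omega_g$.

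Hence $u$ has two nonzero components exactly when $|\omega-1|<\rho$. In that case $e_k\to0$, and the even and odd limits of $\gamma_k$ exceed $\lambda_1$. Lemma 2 then gives $\tilde\alpha_k\to1/\lambda_n$. ∎

The next result shows that neither end of the exceptional window can be moved.

**Theorem 2.** *If $\omega_c<\omega<\omega_g$, then each of the alternatives (a) and (b) occurs on a set of starting points of positive measure.*

*Proof.* Regard $\Phi$ as a function of the weight vector $p$. On the edge $p^{(1)}+p^{(n)}=1$ of the simplex, parametrized by $\gamma\in[\lambda_1,\lambda_n]$, we have
$$\Phi=\omega\gamma-\frac{\gamma^2+\lambda_1\lambda_n}{2m}.$$
This is negative at both ends and equals $\frac m2(\omega^2-\omega_c^2)>0$ at $\gamma=\omega m$. By (4), $\Phi_k$ tends to this positive value under (a), and to zero under (b). Since $\Phi_k$ is nondecreasing, (a) holds almost everywhere on the nonempty open set $\{\Phi_0>0\}$.

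For (b), it suffices to find a nonempty open set on which $\Phi_k$ stays negative. Let $\bar p$ be one of the two simple zeros of $\Phi$ on the edge, and start the method there. By (4), $u_1\perp Au_0$ and $Au_1\perp u_0$. These four vectors lie in a plane, so the acute angles $\angle(u_0,Au_0)$ and $\angle(u_1,Au_1)$ agree. Since $\Phi_k=\gamma_k(\omega-\cos\angle(u_k,Au_k))$, we get $\Phi_1=0$. Then (5) gives $u_2=u_0$.

Thus $\bar p$ is a fixed point of the smooth map $S:p_k\mapsto p_{k+2}$, and (10) holds there with $(i,j)=(1,n)$ and $r^2=1-\omega^2$. Because $\omega<\omega_g$, we have $|P(\lambda_l)|<r^2$ for $1<l<n$.

Near $\bar p$, use the coordinates $(\Phi,p^{(2)},\dots,p^{(n-1)})$, and put $\epsilon=\sum_{1<l<n}p^{(l)}$. There are constants $0<\beta<1$ and $C$ such that, on the simplex near $\bar p$,
$$\epsilon\circ S\le\beta\epsilon,\qquad0\le\Phi\circ S-\Phi\le C(\Phi^2+\epsilon).$$
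The last bound holds because $\Phi\circ S-\Phi$ is smooth and its restriction to the edge has an interior minimum, equal to zero, at $\bar p$.

In these coordinates let $U=\{-\tau<\Phi<0,\ \epsilon<\Phi^2\}$. Choose $\tau>0$ so small that the above bounds hold on $U$, the set $S(U)$ lies in the coordinate neighborhood, and $1-2C\tau>\sqrt\beta$. On $U$,
$$\Phi\le\Phi\circ S\le(1-2C\tau)\Phi<0,\qquad\epsilon\circ S\le\beta\Phi^2<(\Phi\circ S)^2.$$
Hence $S(U)\subset U$. If $p_0\in U$, then $\Phi_k<0$ for all $k$, which excludes (a). ∎

Alternative (b) is faster than the optimal constant stepsize. However, a single eigenvalue in the middle of the spectrum limits the gain to a constant factor.

**Corollary 1.** *If $|\lambda_i-m|\le d/2$ for some $i$, then for every $\omega>0$ and almost every $x_0$,*
$$1-\lim_{k\to\infty} r_k^2\le\tfrac83(1-\rho^2).$$

*Proof.* Outside alternative (b), $\lim r_k\ge\rho$. Under (b), the left side equals $\omega^2\le\omega_g^2$. Since $\delta\ge3d^2/4$, we have $2\lambda_1\lambda_n+\delta\ge3m^2/4$, and so $\omega_g^2\le\frac83\omega_c^2$. ∎

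## 4 Means of the SD and MG stepsizes

Let $\theta_k=\angle(u_k,Au_k)$, so that $\cos\theta_k=\nu_k/\gamma_k$. We call the rule
$$\alpha_k=\frac{h(\theta_k)}{\gamma_k}\tag{13}$$
a *mean* if $h$ is continuous on $(0,\pi/2)$ and $\cos\theta<h(\theta)<1/\cos\theta$. For $\psi=1$, these are the continuous, positively homogeneous means lying strictly between $\alpha_k^{MG}$ and $\alpha_k^{SD}$. The family of [11] is $h=1$.

A mean is *asymptotically optimal in dimension $n$* if $\alpha_k\to\alpha^*$ for every $A$ of order $n$ and every start with $p_0^{(1)}p_0^{(n)}>0$. It is *norm decreasing* if $h(\theta)<2\cos\theta$ for all $\theta$, or equivalently, if always $r_k<1$.

Define $r(\theta)>0$ and $\varphi(\theta)\in(0,\theta)$ by
$$r\sin\varphi=1-h\cos\theta,\qquad r\cos\varphi=h\sin\theta.\tag{14}$$
If $Au_k=\gamma_k(\cos\theta_k\,u_k+\sin\theta_k\,w)$ with a unit vector $w\perp u_k$, then $r_k=r(\theta_k)$ and
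$$u_{k+1}=\sin\varphi(\theta_k)\,u_k-\cos\varphi(\theta_k)\,w.\tag{15}$$
So $\varphi$ measures how far successive directions are from being orthogonal.

We shall use the functions
$$G(\theta)=\int_{\pi/4}^\theta\cot(z-\varphi(z))\,dz=\int_{\pi/4}^\theta\frac{\sin z\,dz}{h(z)-\cos z},\qquad\Lambda_k=\log\gamma_k+G(\theta_k).$$
For $\varphi(\theta)<t<\pi/2$, put
$$J(\theta,t)=G(t)-G(\theta)-\log\frac{\sin(t-\varphi(\theta))}{\sin(\theta-\varphi(\theta))}.$$
Then $J(\theta,\theta)=0$, and differentiation gives
$$\operatorname{sign}\partial_tJ(\theta,t)=\operatorname{sign}\big(\varphi(t)-\varphi(\theta)\big).\tag{16}$$
Finally, let $\theta^+=\pi/2-\theta+\varphi(\theta)$. Convergence in every dimension can now be reduced to a scalar inequality.

**Lemma 3.** *Suppose that*
$$J(\theta,t)>0\quad\text{whenever }\ \varphi(\theta)<t<\theta^+,\ t\ne\theta.\tag{17}$$
*Then the mean is asymptotically optimal in every dimension. Moreover, $\tilde\alpha_k\to1/\lambda_n$ whenever $p_0^{(1)}p_0^{(n)}>0$.*

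*Proof.* Consider one step $u\mapsto u'$ from a vector that is not an eigenvector, and let $\varphi=\varphi(\theta)$. Write $u=\sin\varphi\,u'+\cos\varphi\,z$ with a unit vector $z\perp u'$. The orthogonal projection of $Au'$ onto $\mathrm{span}\{u,u'\}$ has the form $\bar\gamma(\cos t\,u'-\sin t\,z)$, where $0<\bar\gamma\le\gamma'$ and $|t|<\pi/2$.

Computing $-u^TAu'$ in two ways and using (15), we obtain
$$\bar\gamma\sin(t-\varphi)=\gamma\sin(\theta-\varphi)>0.\tag{18}$$
Hence $t>\varphi$. Positive definiteness gives
$$0<\nu\nu'-(u^TAu')^2=\gamma\bar\gamma\cos\varphi\,\cos(\theta+t-\varphi),$$
so $t<\theta^+$. Also $\bar\gamma\cos t=\gamma'\cos\theta'$, so $t\le\theta'$. In particular, $u'$ is not an eigenvector. By (18),
$$\Lambda'-\Lambda=J(\theta,t)+\log(\gamma'/\bar\gamma)+\big(G(\theta')-G(t)\big).$$

All three terms are nonnegative. If they vanish, then $\theta'=t=\theta$ and $\gamma'=\bar\gamma=\gamma$. In this case $\mathrm{span}\{u,u'\}$ is invariant under $A$, so $u$ has exactly two nonzero components, with indices $i<j$. The equality $\gamma'=\gamma$ then forces $p'=p$, and hence
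$$\sigma'=\sigma=(\lambda_i+\lambda_j)/2.\tag{19}$$

Now take a run with $p_0^{(1)}p_0^{(n)}>0$. Since $G'(\theta)\ge\cot\theta$, we have $G(0+)=-\infty$. The monotonicity of $\Lambda_k$ therefore keeps $\theta_k$ away from zero. Also $\cos\theta_k\ge1/\kappa$. So $\Lambda_k$ converges, no limit point of $\{u_k\}$ is an eigenvector, and by continuity (19) holds at every limit point. It follows that $\sigma_{k+1}-\sigma_k\to0$ and that $\{\sigma_k\}$ has finitely many limit points. Thus $\sigma_k$ converges to some $\sigma$.

Since $\lambda_1<\nu_k<\sigma_k<\gamma_k^2/\nu_k<\lambda_n$, the first and last components never vanish. For $1<l<n$,
$$|\lambda_l-\sigma|<\max\{|\lambda_1-\sigma|,|\lambda_n-\sigma|\},$$
so $p_k^{(l)}\to0$. Therefore $(i,j)=(1,n)$ in (19), and $\sigma=m$. Finally, $e_k\to0$ and $\liminf\gamma_k>\lambda_1$, so Lemma 2 applies. ∎

**Theorem 3 (Reduction to dimension two).** *For a mean (13), consider the following statements.*

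1. *The function $\varphi$ is strictly increasing.*
2. *The mean is asymptotically optimal in every dimension.*
3. *The mean is asymptotically optimal in dimension two.*

*Each statement implies the next. For a norm decreasing mean, the three are equivalent.*

*Proof.* By (16), statement 1 implies (17), and hence statement 2. Statement 3 is a special case of statement 2.

Let the mean be norm decreasing, and suppose that statement 1 fails. The function $\varphi$ is continuous and positive, with $\varphi(0+)=0$. So it cannot be injective. Choose $\theta\ne\theta'$ with a common value $\varphi$, and put $c=\sin\varphi$, $r=r(\theta)$ and $r'=r(\theta')$. By (14),
$$1/r=\cos\varphi\cot\theta+\sin\varphi ,$$
and similarly for $r'$. Thus $r\ne r'$, and both lie in $(c,1)$.

Take unit vectors $u,u'\in\mathbb R^2$ with $u^Tu'=c$, and define $A$ by
$$Au=\frac{u-ru'}{r-c},\qquad Au'=\frac{u'-r'u}{r'-c}.$$
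This matrix is symmetric, because $u'^TAu=u^TAu'=-1$. Its trace is positive, and so is its determinant $(1-rr')/((r-c)(r'-c))$. Hence it is positive definite.

By (14), the vector $u-ru'$ has length $h(\theta)$ and makes the angle $\theta$ with $u$. So the rule takes the stepsize $r-c$ at $u$ and moves to $u'$. Likewise, it takes the stepsize $r'-c$ at $u'$ and returns to $u$. The stepsizes alternate between two distinct values, and $u$ is not an eigenvector. Thus statement 3 fails. ∎

Lemma 3 also covers some means for which $\varphi$ is not increasing.

**Theorem 4.** *For every $0<a<1$, the mean $h(\theta)=\cos^{1-2a}\theta$ is asymptotically optimal in every dimension. For $\psi=1$, this is the stepsize $(\alpha_k^{SD})^a(\alpha_k^{MG})^{1-a}$.*

*Proof.* Put $T=\tan^2\theta$ and $x=\cos^2\theta$. Then $\tan\varphi=((1+T)^{1-a}-1)/\sqrt T$, and
$$\frac{d\log\tan\varphi}{d\log T}=\frac{(1-a)(1-x)}{1-x^{1-a}}-\frac12.\tag{20}$$
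By the strict concavity of $x^{1-a}$, the first term decreases strictly from $1$ to $1-a$ as $\theta$ increases. For $a\le1/2$, Theorem 3 applies. Let $a>1/2$. Then $\varphi$ increases strictly up to some $\theta_M$, and afterwards decreases strictly to zero.

We first examine $J(\theta,\theta^+)$. Put $s=\cos^{2a}\theta$, $s^+=\cos^{2a}\theta^+$ and $\mu=1/a>1$. Up to a constant, $G(\theta)=\frac1{2a}\log(1-s)$. Since $\sin(\theta^+-\varphi)=\cos\theta$ and $\sin(\theta-\varphi)=\cos\theta^+$,
$$J(\theta,\theta^+)=\frac1{2a}\log\frac{s^+(1-s^+)}{s(1-s)} .$$
Let $F(s)=s^\mu/(1-s^\mu)=\cot^2\theta$, and let
$$R(s)=F(s)\frac{1-s}s=\frac{s^{-1}-1}{s^{-\mu}-1}.$$
Both functions are strictly increasing, the second by the strict convexity of $z^\mu$. From $\cot\theta^+=(h-\cos\theta)/\sin\theta$ we get
$$\frac{F(s^+)}{F(s)}=\frac{(1-s)^2}{s^2},\qquad\frac{F(s^+)}{F(1-s)}=\frac{R(s)}{R(1-s)} .$$
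For $s\ne1/2$, the point $s^+$ therefore lies strictly between $s$ and $1-s$. So $J(\theta,\theta^+)\ge0$, with equality only at $s=1/2$.

At $s=1/2$, positivity of (20) is equivalent to $2^{1-\mu}>2-\mu$, which holds for $\mu>1$. Hence $J(\theta,\theta^+)>0$ whenever $\theta\ge\theta_M$.

Suppose now that (17) fails at a pair $(\theta,t)$. By (16), $J(\theta,\cdot)$ decreases, then increases, then decreases. Its turning points are the solutions of $\varphi(\cdot)=\varphi(\theta)$, and some of these stretches may be empty.

- If $\theta\le\theta_M$, then $t$ must lie on the last decreasing stretch. This gives $J(\theta,\theta^+)<0$.
- If $\theta>\theta_M$, then $\theta$ is the local maximum, with value zero. So $J(\theta,\cdot)\le0$ on $[t,\pi/2)$, and $J(\theta,\theta^+)\le0$.

Both conclusions have been excluded. Hence (17) holds, and Lemma 3 applies. ∎

## 5 A rate that does not depend on eigenvalue gaps

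We return to the family of [11]. Linearization at the limit gives a geometric rate, but this rate degenerates when $\lambda_2-\lambda_1$ or $\lambda_n-\lambda_{n-1}$ is small. The bounds below are unaffected by these gaps. The proof uses an entropy potential, a classical tool for multiplicative iterations [2].

**Theorem 5.** *Let $\alpha_k$ be given by (1) with $\omega=1$. Suppose that $\kappa\ge150$ and that $L=-\log(p_0^{(1)}p_0^{(n)})$ is finite. There is an absolute constant $C$ such that, for all $k\ge1$,*
$$\left|\frac1{\alpha_k}-\frac1{\alpha^*}\right|\le C(\lambda_n-\lambda_1)\frac Lk,\qquad0\le\lambda_n-\frac1{\tilde\alpha_k}\le96(\lambda_n-\lambda_1)\frac Lk.\tag{21}$$
*The order $L/k$ in the second bound cannot be improved.*

*Proof.* Here $\sigma_k=\gamma_k$, $\Phi_k=\sigma_k-\nu_k>0$ and $L\ge\log4$. Write $\sigma_k=m+dy_k$. Direct calculation gives
$$p_{k+1}^{(i)}=\frac{(\lambda_i-\sigma_k)^2}{2\sigma_k\Phi_k}\,p_k^{(i)},\qquad e_k=(\sigma_k-\lambda_1)(\lambda_n-\sigma_k)-2m\Phi_k.\tag{22}$$
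By Lemma 1, the quantity
$$\ell_k:=1-\frac{2m\Phi_k}{d^2}=y_k^2+\frac{e_k}{d^2}\in[0,1)$$
is nonincreasing.

*Step 1: the initial phase.* Let $Q_k=(p_k^{(1)}p_k^{(n)})^{1/2}\le1/2$. By (22),
$$\frac{Q_{k+1}}{Q_k}=\frac{(\sigma_k-\lambda_1)(\lambda_n-\sigma_k)}{2\sigma_k\Phi_k}\ge\frac m{\sigma_k}>\frac12 .$$
Call $k$ *slow* if this ratio is below $4$. For a slow index, $\sigma_k>m/4>9\lambda_1$. Hence $\lambda_n-\sigma_k<9\Phi_k$ and $\lambda_n-\nu_k<10\Phi_k$.

By (6), $u_k^Tu_{k+1}=r_k/2$ and $u_k^TAu_{k+1}=-\sigma_kr_k/2$. The Cauchy–Schwarz inequality for the semidefinite matrix $\lambda_nI-A$ gives
$$(\lambda_n-\nu_k)(\lambda_n-\nu_{k+1})\ge\tfrac14(\lambda_n+\sigma_k)^2r_k^2\ge2\lambda_n\Phi_k .$$
If $k$ and $k+1$ are both slow, it follows that $\Phi_{k+1}>\lambda_n/50\ge3\lambda_1$. Consequently, $Q_{k+2}\ge2Q_k$ whenever $\Phi_{k+2}<3\lambda_1$.

There is therefore a first even index $K$ with $\Phi_K\ge3\lambda_1$. If $K\ge2$, then $1/2\ge Q_{K-2}\ge2^{K/2-1}Q_0$. In all cases,
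$$K\le2L,\qquad Q_K\ge Q_0/4 .$$

*Step 2: the potential.* Define
$$V_k=-\left(\frac12+\frac\rho4\right)\log p_k^{(1)}-\left(\frac12-\frac\rho4\right)\log p_k^{(n)}\ge0 .$$
Then $V_K\le\frac34(L+\log16)\le3L$. Since $2\sigma_k\Phi_k=d^2(1+\rho y_k)(1-\ell_k)$, equation (22) yields
$$V_k-V_{k+1}=\log\frac{1-y_k^2}{1-\ell_k}+H(y_k),\qquad H(y)=\frac\rho2\log\frac{1+y}{1-y}-\log(1+\rho y).$$
We have $H(0)=0$ and
$$H'(y)=\frac y{1-y^2}\left(1-\frac{\lambda_1\lambda_n}{m(m+dy)}\right).$$

For $k\ge K$, both $m$ and $\sigma_k=\nu_k+\Phi_k$ are at least $4\lambda_1$. The factor in parentheses is then at least $1/2$ between $0$ and $y_k$. So $H(y_k)\ge-\frac14\log(1-y_k^2)$. As $y_k^2\le\ell_k$, we conclude that
$$V_k-V_{k+1}\ge-\tfrac14\log(1-\ell_k)\ge\ell_k/4 .$$
Summation and the monotonicity of $\ell_k$ give $(k-K+1)\ell_k\le12L$. Using this for $k\ge4L$, and $\ell_k<1$ otherwise, we obtain
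$$\ell_k\le24L/k,\qquad k\ge1.\tag{23}$$

*Step 3: the two stepsizes.* If $\ell_k\le1/4$, then $|y_k|\le1/2$ and $\gamma_k^2-\lambda_1^2\ge dm/4$. So (7) gives $\lambda_n-1/\tilde\alpha_k\le8d\ell_k$. The same bound holds if $\ell_k>1/4$, because its left side is at most $2d$. With (23), this proves the second bound in (21).

For the first bound, let $X=(\lambda-m)/d\in[-1,1]$. Then
$$E_k[X]=y_k-\frac\rho2(1-\ell_k),\qquad|E_k[X^3-X]|\le E_k[1-X^2]\le\ell_k ,$$
and (22) gives
$$(1+\rho y_k)(1-\ell_k)\,E_{k+1}[X]=E_k[X(X-y_k)^2].$$
Each of $y_k^2$, $|y_ky_{k+1}|$ and $\ell_{k+1}$ is at most $\ell_k$. The left side is therefore $y_{k+1}-\frac\rho2-\frac{\rho^2}2y_k+O(\ell_k)$, and the right side is $-y_k-\frac\rho2+O(\ell_k)$, with absolute constants. Hence
$$y_{k+1}=-(1-\rho^2/2)\,y_k+O(\ell_k).$$
Since $1-\rho^2/2<2/3$, iterating this relation and using (23) gives $|y_k|=O(L/k)$.

*Step 4: sharpness.* Fix the two extreme eigenvalues, an index $k$ and a number $1\le M\le k$. Take $n=3$ and $\lambda_2=\lambda_3-\epsilon$, where $\epsilon=dM/(8k)$. Choose $p_0$ so that $y_0=0$ and $p_0^{(3)}/p_0^{(2)}=e^{-M}/8$.

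Then $-1/2\le E_0[X]\le0$, which gives $7/15\le p_0^{(1)}\le3/4$. Thus $L=M+O(1)$. Also $\ell_0\le2\epsilon/d\le1/4$, so $\lambda_2-\sigma_j\ge d/4$ for every $j$. By (22),
$$\frac{p_k^{(3)}}{p_k^{(2)}}\le\frac{e^{-M}}8\left(1+\frac{4\epsilon}d\right)^{2k}\le\frac18 .$$
In (9), we have $\zeta\le\sigma_k$. So the factor $(\lambda-\zeta)^2(\lambda+\zeta)$ is at most eight times as large at $\lambda_3$ as at $\lambda_2$. The average (9) therefore gives $\lambda_3$ weight at most $1/2$, and
$$\lambda_3-\frac1{\tilde\alpha_k}\ge\frac\epsilon2=\frac{dM}{16k}.\qquad∎$$

## 6 Examples

The following examples are exact calculations with $\psi=1$.

**The exceptional cycle.** Let $A=\mathrm{diag}\{1,9\}$, so that $\rho=4/5$, $\omega_c=3/5$ and $\omega_g=1$. Table 1 lists the limits given by Theorems 1 and 2. For $\omega=3/4$ and $g_0=(\sqrt{63},1)^T$, the stepsizes alternate between $1/2$ and $1/8$, and $g_{k+2}=\frac7{16}g_k$. Two steps of length $\alpha^*=1/5$ reduce the gradient only by the factor $16/25$.

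**Table 1.** Limits of (1) for $A=\mathrm{diag}\{1,9\}$ and almost every start.

| $\omega$ | Limit of $\alpha_k$ | Limit of $r_k$ |
|---|---|---|
| $(0,1/5]$ | $\omega$ | $1-\omega$ |
| $(1/5,3/5]$ | $1/5$ | $4/5$ |
| $(3/5,1)$ | $1/5$, or a two-cycle | $4/5$, or $\sqrt{1-\omega^2}$ |
| $[1,9/5)$ | $1/5$ | $4/5$ |
| $[9/5,\infty)$ | $\omega/9$ | $\omega-1$ |

**The halved Dai–Yang stepsize.** Take $\omega=1/2$, as in [12]. The stepsize converges to $\alpha^*$ from almost every start if $3\le\kappa\le7+4\sqrt3$. For larger $\kappa$, the same is true if $\delta>6\lambda_1\lambda_n$. If instead $\delta<6\lambda_1\lambda_n$, the stepsize has no limit on a set of starting points of positive measure.

**Harmonic means.** For $0<\tau<1$, the rule $1/\alpha_k=(1-\tau)/\alpha_k^{SD}+\tau/\alpha_k^{MG}$ has $\tan\varphi=\tau\tan\theta$. It is asymptotically optimal by Theorem 3. Now define a mean by taking $\tan\varphi$ to be the median of $\frac12\tan\theta$, $\frac34\tan\theta$ and $\frac34$. This mean is norm decreasing and lies between two asymptotically optimal harmonic means. It is not asymptotically optimal itself, since $\varphi$ is constant for $1\le\tan\theta\le3/2$.

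**The test problem in Figure 1 of [11].** There $A$ is diagonal with extreme eigenvalues $1$ and $n$, $b=0$, and $x_0$ is the vector of ones. Hence $p_0^{(1)}\ge n^{-3}$, $p_0^{(n)}\ge n^{-1}$ and $L\le4\log n$. For $n\ge150$, Theorem 5 bounds the relative errors of $1/\alpha_k$ and $1/\tilde\alpha_k$ by $O(\log n/k)$, wherever the remaining eigenvalues lie.

## 7 Conclusions and discussions

Convergence of the ratio of two norms to the optimal stepsize survives substantial changes to the rule. It persists under every relaxation with $|\omega-1|<\rho$ outside the window $(\omega_c,\omega_g]$, and under every weighting of the geometric or harmonic mean. For norm decreasing means, it can be decided in dimension two. This stability limits what relaxation can achieve: when the middle half of the spectral interval contains an eigenvalue, no fixed $\omega$ gives an asymptotic rate better than $1-O(1/\kappa)$.

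Three points are not settled here. We have not decided whether alternative (b) has positive measure at the single value $\omega=\omega_g<1$. For means that may increase the norm, we have only the sufficient condition (17), and Theorem 4 shows that monotonicity of $\varphi$ is no longer necessary. Finally, Theorem 5 is restricted to $\omega=1$ and $\kappa\ge150$.

## References

1. Akaike, H.: On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. Ann. Inst. Stat. Math. 11, 1–16 (1959)
2. Arimoto, S.: An algorithm for computing the capacity of arbitrary discrete memoryless channels. IEEE Trans. Inf. Theory 18, 14–20 (1972)
3. Chehab, J.-P., Kemlin, G., Raydan, M., Saad, Y.: Eigenvector-based acceleration strategies for gradient-type methods. arXiv:2601.11145 (2026)
4. Dai, Y.-H., Yang, X.Q.: A new gradient method with an optimal stepsize property. Comput. Optim. Appl. 33, 73–88 (2006)
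5. van den Doel, K., Ascher, U.: The chaotic nature of faster gradient descent methods. J. Sci. Comput. 51, 560–581 (2012)
6. Faber, V., Liesen, J., Tichý, P.: On the Forsythe conjecture. BIT Numer. Math. 63 (2023)
7. Forsythe, G.E.: On the asymptotic directions of the s-dimensional optimum gradient method. Numer. Math. 11, 57–76 (1968)
8. Frassoldati, G., Zanni, L., Zanghirati, G.: New adaptive stepsize selections in gradient methods. J. Ind. Manag. Optim. 4, 299–312 (2008)
9. Haycroft, R., Pronzato, L., Wynn, H.P., Zhigljavsky, A.: Studying convergence of gradient algorithms via optimal experimental design theory. In: Optimal Design and Related Areas in Optimization and Statistics. Springer (2009)
10. Huang, Y., Dai, Y.-H., Liu, X.-W., Zhang, H.: Gradient methods exploiting spectral properties. arXiv:1905.03870 (2019)
11. Li, X., Huang, Y.: A gradient method exploiting the two dimensional quadratic termination property. arXiv:2208.03501 (2022)
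12. Mishkin, A., Khaled, A., Wang, Y., Defazio, A., Gower, R.M.: Directional smoothness and gradient methods: convergence and adaptivity. arXiv:2403.04081 (2024)
13. Pronzato, L., Wynn, H.P., Zhigljavsky, A.: Dynamical Search. Chapman & Hall/CRC (2000)
14. Pronzato, L., Wynn, H.P., Zhigljavsky, A.: Asymptotic behaviour of a family of gradient algorithms in $\mathbb R^d$ and Hilbert spaces. Math. Program. 107, 409–438 (2006)
15. Wang, Y., Ballotta, L., Carli, R., Cao, X., Schenato, L.: Pursuing optimal stepsize in adaptive gradient-based quadratic optimization. arXiv:2608.03546 (2026)
16. Zou, Q., Magoulès, F.: Fast gradient methods with alignment for symmetric linear systems without using Cauchy step. arXiv:1909.01479 (2019)
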